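# On the Linear Combination of Determinantal Point Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Mixtures of determinantal point processes (DPPs) inherit efficient inference from their components, so it matters which distributions admit small mixtures. We prove exponential lower bounds for standard, tractable distributions, even when the kernels are arbitrary complex matrices and the weights are arbitrary complex numbers. Every Ising or hard-core model on an $n$-site grid needs $2^{\Omega(n)}$ components, provided that its parameters are bounded, its interactions are bounded away from zero, and both sides of the grid exceed an absolute constant. The bound survives approximation: with $t$ components, the Rényi divergence of any fixed order $\alpha>1$ is at least $\Omega(n)-\log t$. The same holds for some strongly Rayleigh measures, and for independent copies of almost every distribution on a sufficiently large fixed set. For an explicit product of $p+1$ DPPs, we prove such a bound in Kullback–Leibler divergence against all linear combinations of products of $p$ DPPs.

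**Keywords:** Determinantal point processes, Subtractive mixtures, Ising model, Lower bounds

## 1. Introduction

A probabilistic model of subsets should be expressive and should allow exact inference. *Determinantal point processes (DPPs)* meet the second requirement, because their marginals are determinants. Several extensions aim at the first. These include signed and nonsymmetric kernels (Brunel, 2018; Gartrell et al., 2019), cardinality constraints and mixtures (Kulesza and Taskar, 2011), and pointwise products (Ohsaka and Matsuoka, 2020).

Matsuoka, Ohsaka, and Yabe (2021) studied how much is gained by mixing. They showed that a convex combination of $2^{n-1}$ DPPs can represent any distribution on $n$ items, that some distributions need $n/2$ DPPs, and that certain structured distributions need only polynomially many. Counting parameters shows that a generic distribution needs exponentially many components. This says nothing about distributions with short descriptions, which are the ones used in modeling. Can a small mixture of DPPs represent a nearest-neighbor Markov random field, or an arbitrary strongly Rayleigh measure?

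We answer both questions negatively, in a model much stronger than convex combinations. Marginals are linear in the mixture weights, so inference does not need the weights to be positive. Nor does it need the kernels to be symmetric. We therefore allow any *linear combination* of DPPs with complex kernels, called an *LC-DPP*. Statistical arguments fail for this model, since components that are all far from the target can cancel to give the target exactly.

### 1.1. Our Contributions

The *size* $t$ of an LC-DPP is its number of components.

**An Explicit Distribution (Section 4).** We bound the rank of an unbalanced matrix of joint probabilities of any DPP. This gives an explicit distribution whose Kullback–Leibler (KL) error is at least $\Omega(n)-\log t$. The bound extends to components that are pointwise products of $p$ DPPs, with a target that is a single product of $p+1$ DPPs.

**Approximation Error (Section 5).** We prove a direct product theorem. Suppose that a distribution violates the rank bound after linear operations on individual items. Then its independent copies need exponentially many components, even when an exponentially large relative error is allowed. The operations may be complex and badly conditioned.

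**Classes with No Compact Representation (Section 6).** Our main result, Theorem 3, applies this to grid models. It covers attractive, repulsive, mixed and hard-core interactions of any fixed strength. The minimum size is $2^{\Theta(n)}$, so the universal upper bound of Matsuoka et al. has the right order in the exponent. This holds even on strips of constant width, where exact inference takes linear time. We also treat generic independent blocks and strongly Rayleigh measures.

### 1.2. Scope of This Paper

The results are asymptotic, and the constants in the exponents are small. For the explicit distribution we bound KL divergence and total variation distance. For the other classes we bound the Rényi divergence $D_\alpha(\text{model}\,\|\,\text{target})$ for $\alpha>1$. This covers exact representation, $\chi^2$ approximation and pointwise multiplicative approximation. We do not prove a KL or total variation bound for those classes.

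## 2. Related Work

The closest work is Matsuoka et al. (2021), described above. Mixtures of DPPs are used as models by Gartrell et al. (2016) and, in continuous form, by Ishibashi et al. (2026). Anzai and Hino (2026) study the KL error of a single positive semidefinite DPP. Loconte et al. (2024) show that negative weights can make circuit models exponentially smaller.

Zhang et al. (2020) ask whether small probabilistic circuits can represent DPPs. We address the converse direction. Agarwal and Bläser (2024) show that every arithmetic formula is an affine projection of a small DPP. Our explicit target has a formula of linear size, so linear combinations are exponentially weaker than such projections on this target.

Generating polynomials of DPPs are *read-once determinants*; see Aravind et al. (2026) for the correspondence. Aravind and Joglekar (2015) and Hrubeš and Joglekar (2025) prove inexpressibility results for one determinant with few reads. Pant and Singh (2026) prove an exponential bound for writing the permanent as a combination of determinants obtained by changing signs of entries. Our components are arbitrary, and our targets are computationally easy. We know of no earlier superpolynomial bound in this setting.

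Several tools are borrowed. Lemma 1 is an instance of the partial derivative method (Nisan and Wigderson, 1997), and sets of variables of unequal sizes are central in Limaye et al. (2021). Bounding rank through the trace is standard (Alon, 2009). Lemma 3 is a version of the universality of the planar Ising model with complex fields (Van den Nest et al., 2008), and uses the parity crossover (McColl, 1981).

## 3. Preliminaries

**Notations.** Let $V$ be a set of $n$ items, and let $[m]=\{1,\dots,m\}$. Logarithms have base 2. The *generating polynomial* of $g\colon 2^V\to\mathbb C$ is $\sum_S g(S)x^S$, where $x^S=\prod_{i\in S}x_i$. We write $\|g\|_1=\sum_S|g(S)|$, and $\otimes$ for the product of functions on disjoint ground sets.

For a distribution $q$ and $\alpha>1$, put
$$\|g/q\|_\alpha=\Big(\sum_{S:\,q(S)>0} q(S)\,|g(S)/q(S)|^\alpha\Big)^{1/\alpha},$$
and take this to be infinite if $g$ is nonzero outside the support of $q$. When $g$ is a distribution, the Rényi divergence is $D_\alpha(g\|q)=\frac{\alpha}{\alpha-1}\log\|g/q\|_\alpha$. The KL divergence is $D(q\|g)=\sum_S q(S)\log(q(S)/g(S))$.

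### 3.1. Definition of LC-DPPs

Call $g$ *determinantal* if its generating polynomial is
$$\det\Big(A+\sum_{i\in V}x_i\,u_iv_i^\top\Big) \tag{1}$$
for a complex square matrix $A$ of any order and complex vectors $u_i,v_i$.

Let $X=\operatorname{diag}(x_i)$. A DPP with any marginal kernel $K$ has generating polynomial $\det(I+(X-I)K)$, so it is determinantal. Conversely, suppose that (1) equals 1 at $x=(1,\dots,1)$. Then it has this form, with $K_{ij}=v_i^\top(A+\sum_l u_lv_l^\top)^{-1}u_j$. Thus the determinantal distributions are exactly the DPPs with unrestricted kernels.

An *LC-DPP of size $t$* is a function $g=\sum_{i=1}^t\lambda_i g_i$ with $\lambda_i\in\mathbb C$ and each $g_i$ determinantal. We do not require $g$ to be nonnegative. A $k$-DPP is an LC-DPP of size $n+1$, because interpolation extracts a homogeneous part of a generating polynomial.

### 3.2. Example

Consider the polynomial
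$$1+\tfrac54x+\tfrac14y+\big(\tfrac5{16}-u\big)xy.$$
For $0\le u\le 5/16$ it is proportional to the generating polynomial of a positive semidefinite DPP. For $u=-3/16$ it gives the positively correlated distribution $(\frac13,\frac5{12},\frac1{12},\frac16)$ of Matsuoka et al.

The product of $m$ copies, on disjoint pairs of items, has degree $m$ in $u$. By interpolation, $m$ independent attractive pairs form a linear combination of only $m+1$ repulsive DPPs. Hence the signs of correlations are no obstruction for LC-DPPs.

### 3.3. Properties

Identify functions on $2^V$ with tensors in $\bigotimes_{i\in V}\mathbb C^2$. A *local map* is a tensor product of linear maps, one for each item, each of the form $\mathbb C^2\to\mathbb C^2$ or $\mathbb C^2\to\mathbb C$. Examples are reweighting an item, fixing its state, and summing it out.

**Claim 1** *Determinantal functions are closed under scalar multiples, $\otimes$, and local maps. In particular, a local map sends an LC-DPP of size $t$ to an LC-DPP of size $t$.*

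**Proof** For the first two operations, scale a row or take a block diagonal matrix. For the third, treat one item at a time. Write (1) as $\det(B+xuv^\top)=f_0+xf_1$, where $B$ involves only the other variables. Then $f_0=\det B$ and $f_1=v^\top\operatorname{adj}(B)u$, so
$$\det\begin{pmatrix}B&u\\-(c+dx)v^\top&a+bx\end{pmatrix}=(a+bx)f_0+(c+dx)f_1 .$$
The variable $x$ occurs in one row, so its coefficient matrix has rank at most one. Taking $b=d=0$ removes the item. ■

One can also duplicate an item, since
$$\det\begin{pmatrix}B&x'u\\-xv^\top&1\end{pmatrix}=f_0+xx'f_1.$$
Duplicating an item and applying a local map to the copy attaches a leaf with an arbitrary pair interaction. Therefore every binary pairwise Markov random field on a forest is a *single* nonsymmetric DPP (compare Borodin, 2008, for Markov chains). A pairwise model on a grid is proportional to a pointwise product of two such DPPs, one for the rows and one for the columns.

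## 4. Bounds on the Number of Necessary Kernels

### 4.1. Upper Bound on the Rank

The following bound does not depend on $|U|$. We exploit this by making $U$ much larger than $R$.

**Lemma 1** *Let $g$ be determinantal on a disjoint union $U\cup R$, and let $1\le k\le|R|$. Consider the matrix $(g(S\cup T))$ whose rows are the sets $S\subseteq U$ with $|S|\le k$ and whose columns are all sets $T\subseteq R$. Its rank is at most*
$$\sum_{j=0}^k\binom{|R|}{j}^2\le\Big(\frac{e|R|}{k}\Big)^{2k}.$$

**Proof** Use variables $y$ for $U$, and let $X=\operatorname{diag}(x_i)_{i\in R}$. The generating polynomial has the form $f=\det(B(y)+PXQ^\top)$, where $P$ and $Q$ have $|R|$ columns. We may assume that $B(0)$ is invertible. Otherwise, add $\epsilon I$ and let $\epsilon\to0$, noting that an upper bound on rank passes to limits.

In formal power series in $y$, write $Q^\top B(y)^{-1}P=H_0+H(y)$ with $H(0)=0$. Then
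$$f=\det B(y)\cdot\det\big((I+XH_0)+XH(y)\big).$$
Expanding the determinant of a sum into complementary minors gives
$$f=\sum_{\substack{C,C'\subseteq R\\|C|=|C'|}}\varphi_{C,C'}(x)\,\det B(y)\,\det H(y)_{C,C'},$$
where $\varphi_{C,C'}(x)=\pm x^C\det(I+XH_0)_{R\setminus C,\,R\setminus C'}$.

The series $\det H(y)_{C,C'}$ has no term of degree below $|C|$. Hence, for $|S|\le k$, the coefficient of $y^S$ in $f$ lies in the span of the $\varphi_{C,C'}$ with $|C|\le k$. That coefficient is the generating polynomial of row $S$. The final inequality follows from $\sum_{j\le k}\binom{|R|}{j}\le(e|R|/k)^k$. ■

A *block* consists of $N\ge1$ items called *tags* and any number of items called *heads*. For a function $g$ on $m$ disjoint blocks, let $F(g)$ be the matrix $(g(S\cup T))$ in which $S$ contains exactly one head from each block and $T$ is any set of tags. The map $F$ is linear, and $F(g\otimes g')=F(g)\otimes F(g')$. Lemma 1 with $k=m$ and $|R|=Nm$ gives, for determinantal $g$,
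$$\operatorname{rank}F(g)\le\rho^m,\qquad\text{where }\rho=(eN)^2. \tag{2}$$

### 4.2. Lower Bound

Fix positive integers $d$ and $r$. Take a block with a head $y_s$ for each $s\in[d]^r$ and with $N=rd$ tags $x_{j,l}$, where $j\in[r]$ and $l\in[d]$. The *tag process* $\tau_{d,r}$ draws $s$ uniformly and outputs
$$\{y_s,\,x_{1,s_1},\dots,x_{r,s_r}\}.$$
In words, it selects one catalog entry together with its $r$ attributes.

**Theorem 1** *Let $q=\tau_{d,r}^{\otimes m}$ and $\gamma=d^r/(erd)^{2p}$. Let $g$ be a linear combination of $t$ functions, each a pointwise product of $p$ determinantal functions. Then*
$$\Big(\sum_S\sqrt{q(S)\,|g(S)|}\Big)^2\le t\,\gamma^{-m}\,\|g\|_1 .$$
*If $g$ is a distribution, then $D(q\|g)\ge m\log\gamma-\log t$, and the total variation distance between $q$ and $g$ is at least $1-\sqrt{t\gamma^{-m}}$.*

For example, $p=1$, $d=2$ and $r=14$ give $\gamma>2$. The ground set has $n=(d^r+rd)m$ items, so $m=\Omega(n)$.

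**Proof** Rank is subadditive under sums and submultiplicative under entrywise products. By (2), $\operatorname{rank}F(g)\le t\rho^{pm}$.

Let $G$ be the square submatrix of $F(g)$ whose columns are the tag sets that occur under $q$. Index its rows and columns by $s\in([d]^r)^m$. Then $q$ is uniform on the $d^{rm}$ subsets that correspond to diagonal entries.

Put $w_s=\sum_{s'}|G_{ss'}|$, so that $\sum_s w_s\le\|g\|_1$. Multiply each nonzero row by a scalar of modulus $1/w_s$ that makes its diagonal entry nonnegative. The resulting matrix has absolute row sums at most 1, so its eigenvalues have modulus at most 1. Its trace is therefore at most its rank:
$$\sum_{s:\,w_s>0}|G_{ss}|/w_s\le t\rho^{pm}.$$
By Cauchy–Schwarz, $(\sum_s\sqrt{|G_{ss}|})^2\le t\rho^{pm}\|g\|_1$. Dividing by $d^{rm}$ proves the first assertion.

For a distribution $g$, Jensen's inequality gives $D(q\|g)\ge-2\log\sum_S\sqrt{q(S)g(S)}$. The total variation bound follows from $\min(q,g)\le\sqrt{qg}$. ■

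Point masses represent $q$ with $d^{rm}$ components. For fixed $p$ and $\epsilon>0$, taking $d=2$ and $r$ large gives $\gamma^m\ge(d^{rm})^{1-\epsilon}$. So determinants, products and cancellation together do little better than listing the support.

**Corollary 1** *For every $p\ge1$, there are distributions on $n$ items, for infinitely many $n$, that are proportional to a pointwise product of $p+1$ DPPs with real, possibly nonsymmetric, kernels and have the following property. Any distribution that is a linear combination of $t$ products of $p$ determinantal functions has KL error at least $c_pn-\log t$, where $c_p>0$.*

**Proof** Take $r=2p+2$ and $d\ge2(er)^p$, so that $\gamma\ge4$. By Theorem 1, it suffices to factor the tag process.

Fix $j\in[p+1]$. Put $u=(x_{2j-1,l})_l$ and $v=(x_{2j,l})_l$. Let $Y_{ll'}$ be the sum of the $y_s$ with $s_{2j-1}=l$ and $s_{2j}=l'$. Then
$$u^\top Yv=\det\begin{pmatrix}0&u^\top&0\\0&I&Y\\v&0&I\end{pmatrix},$$
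and each variable occurs in one entry. Multiply this polynomial by $1+x$ for every remaining tag $x$. The result generates a determinantal function: the indicator that there is exactly one head and that the tags for attributes $2j-1$ and $2j$ are exactly those of that head.

The product of these $p+1$ indicators is proportional to $\tau_{d,r}$. Take the $m$-th tensor power of each indicator and normalize it. ■

## 5. Bound on Approximation Error

Theorem 1 used an identity matrix inside the target. In a weakly interacting model, such a matrix appears only after local maps that magnify errors exponentially in the number of blocks. We overcome this by applying the maps to a random $\delta$-fraction of the blocks. The gain in rank then has exponent of order $\delta$, whereas the loss in accuracy has exponent of order $\delta^2$.

Call a distribution $\mu$ on $2^W$ *$N$-wide* if some local map $\Lambda$ sends it to a function on one block with $N$ tags such that
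$$\operatorname{rank}F(\Lambda\mu)>(eN)^2 .$$

**Theorem 2** *Let $W$ be finite, let $\mathcal M$ be a compact set of $N$-wide distributions on $2^W$, and let $\alpha>1$. There is $c>0$ such that, for all $m$, all $q=\mu_1\otimes\dots\otimes\mu_m$ with $\mu_i\in\mathcal M$, and every LC-DPP $g$ of size $t$,*
$$t\,\|g/q\|_\alpha\ \ge\ 2^{cm}\,\Big|\sum_S g(S)\Big| .$$

We use the following case of the two-constants theorem (see Ransford, 1995, Section 4.3). There is an absolute constant $\omega\in(0,1)$ such that every polynomial $f$ satisfies
$$|f(0)|\le\Big(\max_{1\le\zeta\le2}|f(\zeta)|\Big)^{\omega}\Big(\max_{|\zeta|=3}|f(\zeta)|\Big)^{1-\omega}. \tag{3}$$
Here $\omega$ is the harmonic measure at 0 of the slit $[1,2]$ in the disc of radius 3. We also need a moment estimate.

**Lemma 2** *Let $\xi$ be a complex random variable with $\mathbb E\xi=0$ and $|\xi|\le b$. For all $\beta\ge1$ and $\zeta\in\mathbb C$,*
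$$\big(\mathbb E|1+\zeta\xi|^\beta\big)^{1/\beta}\le\exp\big((1+\beta)b^2|\zeta|^2/2\big).$$

**Proof** We have $|1+\zeta\xi|^2\le\exp(2\operatorname{Re}(\zeta\xi)+b^2|\zeta|^2)$. Raise this to the power $\beta/2$ and apply Hoeffding's lemma, which gives $\mathbb E\exp(\beta\operatorname{Re}(\zeta\xi))\le\exp(\beta^2b^2|\zeta|^2/2)$. ■

**Proof of Theorem 2** By homogeneity, we may assume that $\sum_S g(S)=1$ and that $H=\|g/q\|_\alpha$ is finite. Let $M=\lfloor\rho\rfloor+1$ and $\gamma=M/\rho>1$. For square matrices, let $\overline{\operatorname{tr}}$ denote the trace divided by the order, and put $\langle Y,Z\rangle=\overline{\operatorname{tr}}(YZ^*)$ and $\|Z\|^2=\langle Z,Z\rangle$.

*Step 1: normalizing each block.* For $\mu_0\in\mathcal M$, choose $\Lambda$ and matrices $P,Q$ with $PF(\Lambda\mu_0)Q=I_M$. For $\mu$ in a neighborhood of $\mu_0$, the matrix $PF(\Lambda\mu)Q$ has a uniformly bounded inverse, which we absorb into $P$. Finitely many such neighborhoods cover $\mathcal M$.

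We thus obtain a constant $B\ge1$, depending only on $\mathcal M$ and $N$, and linear maps $\Phi_i(f)=P_iF(\Lambda_if)Q_i$ such that
$$\Phi_i(\mu_i)=I_M,\qquad\|\Phi_i(S)\|\le B\quad\text{for all }S\subseteq W.$$
Here $\Phi_i(S)$ is the image of the point mass at $S$.

*Step 2: a rank bound for each set of blocks.* Write a configuration as $S=(S_1,\dots,S_m)$. For $J\subseteq[m]$, define
$$Z_J=\sum_S g(S)\bigotimes_{i\in J}\Phi_i(S_i).$$
This matrix is obtained by summing out the blocks outside $J$, applying the $\Lambda_i$, applying $F$, and multiplying by $\bigotimes P_i$ and $\bigotimes Q_i$. Claim 1 and (2) give $\operatorname{rank}Z_J\le t\rho^{|J|}$. The same bound is trivial for $J=\emptyset$.

Any square matrix satisfies $|\operatorname{tr}Z|^2\le\operatorname{rank}(Z)\operatorname{tr}(ZZ^*)$. Since $Z_J$ has order $M^{|J|}$, we obtain
$$|\overline{\operatorname{tr}}\,Z_J|\le\sqrt t\;\gamma^{-|J|/2}\,\|Z_J\|. \tag{4}$$

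*Step 3: a random set of blocks.* Let $J$ contain each index independently with probability $\delta$. Define
$$\xi_i(S_i)=\overline{\operatorname{tr}}\,\Phi_i(S_i)-1,\qquad \xi_i'(S_i,S_i')=\langle\Phi_i(S_i),\Phi_i(S_i')\rangle-1 .$$
These have mean zero under $\mu_i$ and $\mu_i\otimes\mu_i$, respectively, because $\Phi_i(\mu_i)=I_M$. Both are bounded in modulus by $B^2+1$. The normalized trace and inner product are multiplicative under $\otimes$, so
$$\mathbb E\,\overline{\operatorname{tr}}\,Z_J=T(\delta),\qquad\text{where }T(\zeta)=\sum_S g(S)\prod_{i=1}^m\big(1+\zeta\xi_i(S_i)\big),$$
$$\mathbb E\|Z_J\|^2=\sum_{S,S'}g(S)\overline{g(S')}\prod_{i=1}^m\big(1+\delta\xi_i'(S_i,S_i')\big).$$

Let $\beta=\alpha/(\alpha-1)$ and $\kappa=(1+\beta)(B^2+1)^2/2$. Apply Hölder's inequality under $q$ and under $q\otimes q$. Independence of the blocks and Lemma 2 give
$$|T(\zeta)|\le He^{\kappa|\zeta|^2m}\quad(\zeta\in\mathbb C),\qquad \mathbb E\|Z_J\|^2\le H^2e^{\kappa\delta^2m}. \tag{5}$$

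Put $\theta=1-1/\gamma$. Then $\mathbb E\gamma^{-|J|}=(1-\theta\delta)^m\le e^{-\theta\delta m}$. Taking expectations in (4) and using Cauchy–Schwarz yields
$$|T(\delta)|^2\le tH^2\exp\big((\kappa\delta^2-\theta\delta)m\big)\qquad(0\le\delta\le1). \tag{6}$$

*Step 4: comparison with $T(0)=1$.* Set $\delta_0=\omega\theta/(36\kappa)$, which is less than $1/2$. Apply (3) to $f(\zeta)=T(\delta_0\zeta)$, using (5) on the circle. We find $\delta\in[\delta_0,2\delta_0]$ with
$$|T(\delta)|\ge\big(He^{9\kappa\delta_0^2m}\big)^{-(1-\omega)/\omega}.$$
Combine this with (6). Since $18(1-\omega)/\omega+4\le18/\omega$,
$$tH^{2/\omega}\ge\exp\big((\theta\delta_0-18\kappa\delta_0^2/\omega)m\big)=\exp(\theta\delta_0m/2).$$
As $t\ge1$ and $2/\omega\ge1$, it follows that $tH\ge\exp(\omega\theta\delta_0m/4)$. ■

## 6. Classes with No Compact Representation

### 6.1. Ising and Hard-Core Models

Let $(V,E)$ be a rectangular grid graph, and let $0<\eta<1$. An *$\eta$-interacting model* is a distribution
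$$q(S)\propto\prod_{v\in S}a_v\prod_{\{u,v\}\in E,\ u,v\in S}b_{uv} \tag{7}$$
with $a_v\in[\eta,1/\eta]$, $b_{uv}\in[0,1/\eta]$ and $|b_{uv}-1|\ge\eta$.

When all $b_{uv}$ are positive, this is the Ising model with external fields, written in $0/1$ variables. Edges with $b_{uv}>1$ attract and edges with $b_{uv}<1$ repel. The case $b_{uv}\equiv0$ is the hard-core model.

**Theorem 3** *There is an absolute constant $\ell$ with the following property. For all $\eta\in(0,1)$ and $\alpha>1$ there is $c>0$ such that, if $q$ is an $\eta$-interacting model on an $n$-site grid with both sides at least $\ell$, then every LC-DPP $g$ of size $t$ satisfies*
$$t\,\|g/q\|_\alpha\ge2^{cn}\Big|\sum_Sg(S)\Big| .$$
*In particular, exact representation requires $t\ge2^{cn}$, and if $g$ is a distribution then*
$$D_\alpha(g\|q)\ge cn-\log t .$$

Some condition on the interactions and on the width is necessary. The model is a single DPP when $b_{uv}\equiv1$, and also when the grid has width one (Section 3.3).

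**Lemma 3** *For every $f\colon\{0,1\}^k\to\{0,1\}$ there is a square grid with the following property. Every model (7) on that grid with all $a_v>0$ and all $b_{uv}\ne1$ is sent to $f$ by some local map.*

**Proof** A *network* is a graph with a binary variable and a weight function $\{0,1\}\to\mathbb C$ at each vertex, an invertible $2\times2$ matrix on each edge, and some vertices marked as terminals. Its *value* is the product of all weights and edge entries, summed over the nonterminal variables. Unspecified vertex weights are $(1,1)$.

*A network for $f$.* Start with terminals $x_1,\dots,x_k$. For each $z$ with $f(z)=0$, add a vertex $\sigma$ with weights $(1,-1)$, and join it to each $x_i$ by the invertible matrix $1-\sigma[x_i\ne z_i]$. Summing over $\sigma$ gives the factor $1-[x=z]$. Hence the value is $f$.

*Making it planar.* An edge carrying the identity matrix copies a variable. Draw the network in the plane and subdivide edges using such copies, so that each crossing involves two short identity edges $ss'$ and $ww'$.

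Delete these two edges and put a new variable $h$ at the crossing. Impose
$$s+w+h\equiv w+s'+h\equiv w'+s+h\equiv0\pmod 2 .$$
Each constraint is realized by a vertex $\sigma$ with weights $(\frac12,\frac12)$, joined to each of its three variables $x$ by the matrix $(-1)^{\sigma x}$. The three new vertices lie in different quadrants of the crossing, so no edges cross. Summing over $h$ gives $[s=s'][w=w']$, so the value is unchanged.

Next replace each vertex of degree above three by a path of copies, respecting the cyclic order of its edges. The network is now planar with maximum degree three.

Every such graph can be drawn with its vertices at grid points and its edges as internally disjoint grid paths (Valiant, 1981). Scale the drawing by four. It becomes an *induced* subgraph of a square grid, in which each network edge is a path of length at least four.

*Realizing the edge matrices.* A grid edge carries the invertible matrix $E_b=\begin{pmatrix}1&1\\1&b\end{pmatrix}$. For two consecutive edges,
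$$E_b\operatorname{diag}(1,z)E_{b'}=\begin{pmatrix}1+z&1+zb'\\1+zb&1+zbb'\end{pmatrix}.$$
The cross-ratio $Y_{00}Y_{11}/(Y_{01}Y_{10})$ of this matrix $Y$ is
$$1+\frac{z(b-1)(b'-1)}{(1+zb)(1+zb')},$$
a nonconstant rational function of $z$. It attains all but finitely many complex values at points $z$ where every entry is nonzero.

Two matrices with nonzero entries and equal cross-ratios differ by diagonal scalings on the left and right. Hence the products $\Delta_0E_b\Delta_1E_{b'}\Delta_2$, with each $\Delta_i$ diagonal, include a nonempty Zariski-open subset of $GL_2(\mathbb C)$.

If $O,O'$ are two such subsets, then $OO'=GL_2(\mathbb C)$. Indeed, for any invertible $Y$, the nonempty Zariski-open sets $O$ and $YO'^{-1}$ intersect. So diagonal weights on a path of four edges realize every invertible matrix. The same holds for longer paths, since the remaining edge matrices are invertible.

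*The local map.* Fix every site outside the drawing to 0. On the drawing, use diagonal maps to cancel the activities $a_v$ and to insert the vertex weights and the diagonal matrices found above. Sum out the nonterminals and rescale. The result is $f$. ■

**Proof of Theorem 3** Apply Lemma 3 to the indicator $f$ of the support of $\tau_{2,14}$. It has $28$ tags, and $\operatorname{rank}F(f)=2^{14}>(28e)^2$. Add a boundary layer around the grid from the lemma, and let $\ell$ be the side of the resulting box.

Let $\mathcal M$ consist of the models (7) on this box that satisfy the $\eta$-interacting bounds, except that boundary activities may range over $[0,\eta^{-3}]$. The parameter set is compact and the normalizing constant is at least 1, so $\mathcal M$ is compact. Each member is $28$-wide: fix the boundary to 0 and apply Lemma 3.

The given grid contains $m\ge n/(4(\ell+1)^2)$ disjoint, pairwise nonadjacent boxes. Let $C$ be a configuration outside the boxes with marginal probability $\pi(C)>0$. The conditional distribution $q_C$ is a product of $m$ members of $\mathcal M$, because conditioning multiplies each boundary activity by at most two of the $b_{uv}$. By Claim 1, $g_C=g(C\cup\cdot)$ is an LC-DPP of size $t$.

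We may assume that $\|g/q\|_\alpha$ is finite, so $g$ vanishes wherever $q$ does. Theorem 2 gives a constant $c'>0$, depending only on $\eta$ and $\alpha$, such that
$$2^{c'm}\Big|\sum_Sg_C(S)\Big|\le t\,\|g_C/q_C\|_\alpha=t\,\pi(C)\,\mathbb E_q\big[\,|g/q|^\alpha\,\big|\,C\,\big]^{1/\alpha}.$$
Sum over $C$, using the triangle inequality on the left and Jensen's inequality on the right. This proves the inequality with $c=c'/(4(\ell+1)^2)$. The last assertion follows because $D_\alpha(g\|q)\ge\log\|g/q\|_\alpha$. ■

### 6.2. Generic Blocks and Strongly Rayleigh Measures

A distribution is *strongly Rayleigh* if its generating polynomial is *stable*, meaning that it has no zero with all coordinates in the open upper half-plane. This class of negatively dependent distributions contains all positive semidefinite DPPs and is closed under $\otimes$ (Borcea et al., 2009).

**Theorem 4** *Let $\alpha>1$. For each $\mu$ below there is $c>0$ such that $D_\alpha(g\|\mu^{\otimes m})\ge cm-\log t$ for all $m$ and every distribution $g$ that is an LC-DPP of size $t$:*

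1. *Lebesgue-almost every distribution $\mu$ on $2^W$, whenever $|W|\ge749$;*
2. *a suitable strongly Rayleigh distribution $\mu$.*

**Proof** By Theorem 2 with $\mathcal M=\{\mu\}$, it suffices to show that $\mu$ is $N$-wide for some $N$.

(1) Choose 739 heads and 10 tags, and let $\Lambda$ sum out the other items. The entries of the $739\times1024$ matrix $F(\Lambda\mu)$ are linearly independent linear forms in $\mu$. A maximal minor is therefore a nonzero homogeneous polynomial, so it is nonzero almost everywhere on the simplex. Finally, $739>(10e)^2$.

(2) On the ground set of $\tau_{2,14}$, let $\mu$ be proportional to the indicator of all 15-element sets plus $\epsilon$ times the indicator of the support of $\tau_{2,14}$. Up to a scalar, $F(\mu)$ has a submatrix $\mathbf 1\mathbf 1^\top+\epsilon I$ of order $2^{14}$. So $\mu$ is $28$-wide for every $\epsilon>0$.

It remains to show that the unnormalized generating polynomial $f_\epsilon$ is stable for small $\epsilon$. By Brändén (2007), a nonzero real multiaffine polynomial $f$ is stable if and only if
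$$\Delta_{ij}f=\partial_if\,\partial_jf-f\,\partial_i\partial_jf\ge0$$
at all real points, for all $i\ne j$.

The polynomial $\Delta_{ij}f_\epsilon$ involves only the variables $z$ other than those indexed by $i$ and $j$. It is homogeneous of degree 28, with individual degrees at most two. Each of its monomials is thus $z^Sz^T$ for some $S,T$ of size 14. At real points, such a monomial has absolute value at most
$$w(z)=\sum_{|S|=14}(z^S)^2 .$$

At $\epsilon=0$ we have $\Delta_{ij}f_0=e_{14}^2-e_{15}e_{13}$, where $e_k$ is the elementary symmetric polynomial in $z$. A monomial with exactly $2l$ variables of exponent one has coefficient $\binom{2l}{l}-\binom{2l}{l+1}=\binom{2l}{l}/(l+1)$. It arises from $\binom{2l}{l}$ ordered pairs $(S,T)$. Therefore
$$\Delta_{ij}f_0=\sum_{|S|=|T|=14}z^Sz^T\int_0^1u^{|S\triangle T|/2}\,du$$
(compare the sum-of-squares formula of Gao and Wagner, 2014).

For $0<u<1$, the matrix $(u^{|S\triangle T|/2})$ is a principal submatrix of a Kronecker power of $\begin{pmatrix}1&\sqrt u\\\sqrt u&1\end{pmatrix}$, so it is positive definite. Hence $\Delta_{ij}f_0\ge c_0w(z)$ for some $c_0>0$. The coefficients of $\Delta_{ij}f_\epsilon-\Delta_{ij}f_0$ are $O(\epsilon)$. It follows that $\Delta_{ij}f_\epsilon\ge(c_0-O(\epsilon))w(z)\ge0$ for all pairs $i,j$ once $\epsilon$ is small. ■

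## 7. Conclusion

We showed that linear combinations of DPPs need exponentially many components for interacting grid models, for generic independent blocks, and for some strongly Rayleigh measures. Nonsymmetric kernels and negative weights do not remove this barrier. We also showed that one more pointwise factor can be worth exponentially many summands.

Two questions remain open. The first is whether Theorems 3 and 4 hold in KL divergence or total variation distance. The second is whether independent copies of *every* nondeterminantal distribution require exponential size.
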